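# CONTEST: Confusion Tested Reinforcement Learning with Linear Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when, for every policy, only the *difference* between the values of two actions at a state is linear in $d$ known features. The values themselves and the transitions follow no model, and there is no simulator or coverage assumption. We show that this suffices for sample-efficient exploration. Our algorithm has regret $\tilde O(dH\sqrt T)$ over $T$ episodes of length $H$, plus a term polylogarithmic in $T$. It needs only one bit of feedback per episode, and with such feedback the leading term is optimal in $d$, $H$ and $T$ up to logarithms. In the special case where all action values are linear, the leading dependence of the sample complexity on the dimension drops from $d^7$ to $d^2$. The result is statistical: the algorithm does not run in polynomial time.

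## 1 Introduction

Consider an agent that completes a task through a sequence of decisions, such as parsing a sentence or conducting a dialogue. Its final score depends on how hard the input is, which may be very difficult to predict. Yet to act well, it only needs to know how much better one action is than another. Policy gradient methods with a compatible critic [2, 3] and methods for dynamic treatment regimes [5, 6] therefore model only this difference, the *advantage*. Their guarantees assume data that already covers the relevant states. Is a model of advantages enough for the agent to *find* those states?

The question was difficult even under the stronger assumption that the action value $Q^\pi$ of every policy is linear [7, 8]. That case was settled by Weisz, György and Szepesvári [10], with $\tilde O(d^7H^{11}/\varepsilon^2)$ interactions. Their method regresses values on features, which is not possible when only differences are linear.

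In this paper we answer the question positively and find the minimax rate. Our focus on differences follows the CONQUER framework of Barsky and Crammer [1] for contextual bandits with relative feedback. It measures uncertainty along feature differences, and asks for a comparison when two alternatives can be confused. For parsing, it compares two structures that differ in a single decision.

Our method has loosely analogous steps for policies. Comparing policies that differ at a single step gives linear constraints on the optimal advantages, and these replace Bellman backups. Duels between confusable hypotheses then lower the noise in the constraints enough to reach the optimal rate.

## 2 Problem Setting

Learning takes place over $T$ episodes of a Markov decision process (MDP) whose states are split into $H$ layers. The state and action sets are finite but arbitrarily large. The first state is drawn from a fixed unknown distribution, and an episode visits $s_1,a_1,\dots,s_H,a_H$.

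A policy $\pi$ is a map from states to actions. We write $Q^\pi,V^\pi$ for its value functions, $\mathrm E^\pi$ for expectation over its episodes, and $J(\pi)=\mathrm E\,V^\pi(s_1)$. Rewards are scaled so that $0\le Q^\pi\le1$ for all $\pi$. Let $\pi^\star$ be optimal from every state, with values $Q^\star,V^\star,J^\star$.

In episode $t$ the learner runs a policy $\pi_t$. At each visited state it sees features $\phi(s,a)\in\mathbb R^d$ for all actions, with $\|\phi(s,a)\|\le1$. At the end it receives one number $y_t\in[-1,1]$ with
$$\mathrm E^{\pi}[y]=J(\pi)-J_0 ,$$
where $J_0\in[0,1]$ is an unknown constant. Given the policy, the episode and its feedback are independent of the past. In the usual setting $y$ is the total reward and $J_0=0$. In Section 6, $y$ is a comparison with an opponent of value $J_0$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(J^\star-J(\pi_t)\big).$$

**Assumption (linear advantages, error $\eta$).** For every policy $\pi$ and layer $h$ there is $\theta_h^\pi\in\mathbb R^d$ with $\|\theta^\pi_h\|\le B$ such that, for all states $s$ of layer $h$ and all actions $a,a'$,
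$$\big|Q^\pi(s,a)-Q^\pi(s,a')-\theta_h^\pi\cdot(\phi(s,a)-\phi(s,a'))\big|\le\eta. \tag{1}$$
The bound $B\ge1$ is known.

Linear MDPs, and more generally MDPs with linear $Q^\pi$, satisfy (1). The converse fails by an unbounded factor in the dimension. Take two layers and $M$ initial states. Both actions lead from an initial state to its own copy in the second layer, where action $a\in\{0,1\}$ earns $a$. Then (1) holds exactly with $d=1$. However, the first-layer values range over all of $\{0,1\}^M$ as $\pi$ varies. Features that approximate these values with error below $1/2$ shatter $M$ points by halfspaces, so their dimension is at least $M-1$.

## 3 Related Work

With linear $Q^\pi$, polynomial sample complexity was first obtained using a generative model [8], and later using resets to visited states [9]. The online case was solved in [10]. Mhammedi [11] gave an algorithm that is efficient given a cost-sensitive classification oracle. Ke, Zhang and Wang [12] gave an efficient algorithm with a regret bound for deterministic transitions. Linearity of $Q^\star$ alone is not sufficient [13].

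Regret of order $d\sqrt T$ is known for linear MDPs [14] and under linear Bellman completeness [15]. We know of no such bound for linear $Q^\pi$ with stochastic transitions, and of no polynomial bound under (1) for general $H$. For $H=1$, (1) is the semiparametric contextual bandit [16]. The policy gradient method PC-PG [4] explores, but its critic must also fit values that include exploration bonuses.

The closest work is [10], and we use two of its ideas. Subtracting the values of two policies produces further linear functions, and a failed consistency check reveals a direction almost orthogonal to the true parameter. There are three main differences. First, we never estimate the value of a state, so (1) suffices. Second, we do not identify or skip states at which all actions are similar. Third, we bound regret, at the optimal rate, from episode-level feedback.

Several other tools are borrowed. The fact that the reward plus the sum of optimality gaps has the same mean under all policies underlies [5, 6]. Optimism subject to average-residual constraints comes from OLIVE [17]. Splitting the noise into a fixed part and a low-variance part follows [18, 14].

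## 4 Confusion Tested Reinforcement Learning

We now describe the algorithm, called CONTEST for CONfusion TESTed learning. Fix $\delta\in(0,1)$ and set
$$D=dH,\qquad L=5\ln\frac{3HBT}{\delta},\qquad N=\lceil 9DL\rceil,\qquad \eta=\frac1{5H^2\sqrt{NT}}. \tag{2}$$
We assume (1) with this $\eta$, which includes the exact case.

**Hypotheses.** A hypothesis is a vector $p=(\theta_1,\dots,\theta_H,v,1)\in\mathbb R^{D+2}$. Each $\theta_h$ lies in an $\eta/2$-net of the ball of radius $B$. The number $v$ is a guess of $v^\star=J^\star-J_0$. It lies in a grid of $[-1,1]$ with spacing $\eta$ that contains $1$. The set $\mathcal P$ of hypotheses has $\ln|\mathcal P|=\tilde O(D)$.

Let $\sigma_p$ be the policy that maximizes $\theta_h\cdot\phi(s,a)$ at layer $h$, with fixed tie-breaking. The gap that $p$ predicts is
$$g_p(s,a)=\theta_h\cdot\big(\phi(s,\sigma_p(s))-\phi(s,a)\big)\ \ge 0 .$$
Fix any default policy $\sigma_0$. For a policy $\pi$, let $\pi^{(k)}$ follow $\pi$ for $k$ steps and $\sigma_0$ afterwards.

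We use four functions of an episode:
$$
\begin{aligned}
x&=\Big(1,\ \big(\phi(s_h,a_h)-\phi(s_h,\sigma_0(s_h))\big)_{h\le H}\Big),\\
\gamma(\sigma)&=\Big(\big(\phi(s_h,\sigma(s_h))-\phi(s_h,a_h)\big)_{h\le H},\ -1,\ y\Big),\\
R_p&=p\cdot\gamma(\sigma_p)=y+\textstyle\sum_h g_p(s_h,a_h)-v,\\
\kappa_h(q,q')&=\min\{1,\ g_{q'}(s_h,\sigma_q(s_h))\}.
\end{aligned}
$$
The *residual* $R_p$ of an exact hypothesis has mean zero under every policy. The *confusion* $\kappa_h(q,q')$ measures how strongly $q'$ objects to the action that $q$ recommends.

A *batch* consists of $n$ episodes of one policy. For a function $f$ of an episode, $\langle f\rangle$ denotes its sum over the batch divided by $\sqrt n$.

The remaining parameters are
$$\Lambda=L+2\ln|\mathcal P|,\qquad \lambda=\frac1{5H^3B^2},\qquad \beta=5\sqrt{NL},\qquad \Gamma=3\beta,$$
$$\Gamma_0=15NH^2\sqrt\Lambda,\qquad \alpha=\frac1{32H^4N\Lambda},\qquad n_0=\big\lceil(16B\Gamma_0/\alpha)^2\big\rceil .$$
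Note that $\Gamma_0\ge\Gamma$.

**Records and cuts.** The algorithm works in phases. Phase $j$ ends by recording a batch, of some policy $\pi_j$, and a hypothesis $p_j$ whose residual on that batch is large. Write $\langle\cdot\rangle_j$ for this batch, and let
$$x_j=\langle x\rangle_j,\qquad A_j=\lambda I+\sum_{i\le j}x_ix_i^\top .$$
For a sequence $b=(b_i)$ of scalars or vectors, the error of the ridge prediction of $b_j$ is
$$I_j(b)=b_j-\sum_{i<j}c_{ji}b_i,\qquad c_{ji}=x_j^\top A_{j-1}^{-1}x_i .$$
Record $j$ is *novel* if $x_j^\top A_{j-1}^{-1}x_j>1$, and then we set $u_j=0$. Otherwise it is *familiar*, and it defines the *cut*
$$u_j=\frac{I_j\big((\langle\gamma(\sigma_{p_j})\rangle_i)_{i\le j}\big)}{\langle R_{p_j}\rangle_j}. \tag{3}$$
The confidence sets are $C_0=\mathcal P$ and
$$C_j=\Big\{p\in\mathcal P:\ \sum_{i\le j}\langle R_p\rangle_i^2\le\beta^2,\ \ \sum_{i\le j}(p\cdot u_i)^2\le1\Big\}. \tag{4}$$

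**Algorithm 1 (CONTEST).** For $j=1,2,\dots$, until $T$ episodes have been used:

1. Let $p$ be a hypothesis in $C_{j-1}$ with the largest $v$.
2. *Test.* For each $\pi\in\{\pi_1,\dots,\pi_{j-1},\sigma_p\}$ not tested before, run a test batch of size $n_0$ for each of $\pi^{(0)},\dots,\pi^{(H)}$.
3. *Duel.* Suppose that for some $q,q'\in C_{j-1}$ and some $h$, the average of $\kappa_h(q,q')$ exceeds $\alpha$ on a test batch. Let $\rho$ be the policy of that batch.
   - Run two batches of size $n_0$. Both follow $\rho$ before layer $h$. From layer $h$ on, one follows $\sigma_q$ and the other follows $\sigma_{q'}$.
   - Record one of them, together with $p_j\in\{q,q'\}$, such that $|\langle R_{p_j}\rangle|\ge\Gamma_0$.
4. *Trial.* If there was no duel, run $\sigma_p$ in batches of sizes $n_0,2n_0,4n_0,\dots$ until one has $|\langle R_p\rangle|\ge\Gamma$. Record that batch with $p_j=p$.
5. Compute $u_j$ and $C_j$.

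If $C_{j-1}$ is empty, or a duel has nothing to record, the algorithm plays arbitrarily from then on. We show that this is unlikely.

The *plain variant* omits steps 2 and 3. It uses the threshold $\Gamma_0$ in step 4, and takes $n_0=\lceil16H^2L\rceil$.

**Time and Space.** The recorded data take polynomial space. Steps 1 and 3 are nonconvex searches, and enumeration takes time $\exp(\tilde O(dH))$. Like [10], we make no claim of computational efficiency.

## 5 Regret Analysis for CONTEST

The analysis has three parts. First, every record enlarges one of two determinants, so there are at most $N$ phases (Lemma 6). Second, the expected sum of the true gaps of any decision rule is nearly a linear function of $\mathrm E^\pi x$ (Lemma 7). Ridge prediction removes linear functions, so the true hypothesis is almost orthogonal to every cut. Third, confusion always leads to a decisive duel (Lemma 9), and without confusion the cuts have little noise. Hence the true hypothesis is never removed (Lemma 10).

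All proofs are in the supplementary material. The notation $\tilde O$ hides powers of $\ln(dHBT/\delta)$.

**Theorem 1.** *Assume (1) with $\eta$ as in (2). With probability at least $1-\delta$, CONTEST satisfies*
$$\mathrm{Reg}_T\le4\Gamma\sqrt{NT}+6HNn_0=\tilde O\big(dH\sqrt T+B^2d^8H^{21}\big).$$
*With the same probability, the plain variant satisfies $\mathrm{Reg}_T=\tilde O(d^2H^4\sqrt T)$.*

We have not optimized the additive term. The plain variant avoids it, and depends on $B$ only logarithmically.

**Corollary 2.** *With probability at least $1-\delta$, CONTEST finds an $\varepsilon$-optimal policy in $\tilde O(d^2H^2/\varepsilon^2+B^2d^8H^{21})$ episodes. The plain variant does so in $\tilde O(d^4H^8/\varepsilon^2)$ episodes.*

In [10] each step has reward in $[0,1]$, which corresponds to replacing $\varepsilon$ by $\varepsilon/H$. On that scale our leading term is $d^2H^4/\varepsilon^2$ episodes, and the plain variant needs $\tilde O(d^4H^{10}/\varepsilon^2)$ in total. The bound of [10], under the stronger assumption, is $\tilde O(d^7H^{11}/\varepsilon^2)$.

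The standard hypercube construction for linear bandits [21] shows that the leading term of Theorem 1 cannot be improved beyond logarithms.

**Theorem 3.** *Let $T\ge2d^2H^2$. For every learner in the setting of Section 2, there is an instance with binary feedback that satisfies (1) exactly with $B=1$, on which $\mathrm E\,\mathrm{Reg}_T\ge dH\sqrt T/12$.*

If the reward of each step is also observed, the one-layer case still gives $\Omega(d\sqrt T)$. The dependence on $d$ and $T$ is thus optimal there as well. We do not claim this for $H$.

## 6 Learning from Comparisons of Episodes

A person may find it easier to compare two completed tasks than to score one. Suppose that in round $t$ the learner runs two policies $\pi_t,\pi'_t$, whose total rewards $r,r'\in[0,1]$ stay hidden. It receives a bit $y\in\{\pm1\}$ with
$$\Pr(y=+1)=\frac{1+r-r'}2 .$$
This is the feedback model of [1], with episodes in place of items. We charge the learner for both policies,
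$$\mathrm{Reg}^{\rm duel}_T=\sum_{t=1}^T\Big(J^\star-\frac{J(\pi_t)+J(\pi_t')}2\Big),$$
which also bounds the regret of the better of the two.

**Theorem 4.** *Under the assumption of Theorem 1 with $\delta=1/T$, there is a learner with*
$$\mathrm E\,\mathrm{Reg}_T^{\rm duel}=\tilde O\big(dH\sqrt T+B^2d^8H^{21}\big).$$
*For $T\ge2d^2H^2$, every learner has $\mathrm E\,\mathrm{Reg}_T^{\rm duel}\ge dH\sqrt T/12$ on some such instance.*

## 7 Conclusions and Future Work

A linear model of action differences is enough for sample-efficient exploration. With episode-level feedback and large $T$, the minimax regret is $dH\sqrt T$ up to logarithms, as for a linear bandit with the same number of parameters. Unknown transitions and unmodelled state values therefore cost only logarithmic factors and an additive term.

The main remaining question is whether a polynomial-time algorithm exists under (1). It would also be useful to reduce the additive term and to treat nonlinear advantage classes.

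## A Supplementary Material

### A.1 Lemmas

The first two lemmas are deterministic. Lemma 5 follows from a known identity for ridge regression [19], whose short proof we include.

**Lemma 5.** *For every scalar sequence $b$, every $w\in\mathbb R^{D+1}$ and every $j$,*
$$\sum_{i\le j,\ i\text{ familiar}}I_i(b)^2\le2\Big(\sum_{i\le j}(b_i-w\cdot x_i)^2+\lambda\|w\|^2\Big).$$

*Proof.* Let $F_j(w)$ be the expression in parentheses, and let $w_j$ minimize it. Then
$$F_j(w)=F_{j-1}(w_{j-1})+(w-w_{j-1})^\top A_{j-1}(w-w_{j-1})+(b_j-w\cdot x_j)^2 .$$
Also $b_j-w_{j-1}\cdot x_j=I_j(b)$. Minimizing over $w$ gives
$$F_j(w_j)=F_{j-1}(w_{j-1})+\frac{I_j(b)^2}{1+x_j^\top A_{j-1}^{-1}x_j}.$$
Sum over the records. The denominator is at most $2$ for the familiar ones. ∎

**Lemma 6.** *There are fewer than $N$ records, and hence at most $N$ phases.*

*Proof.* We have $\|x\|^2\le5H$, so $\sum_i\|x_i\|^2\le5HT$. Each novel record at least doubles $\det A_j$. The number of novel records is therefore at most
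$$\frac{(D+1)\ln(1+25H^4B^2T)}{\ln2}\le\frac{2D\cdot0.8L}{\ln 2}<2.4DL .$$

Now let $j$ be familiar. Then $\sum_{i<j}c_{ji}^2\le x_j^\top A_{j-1}^{-1}x_j\le1$. Since $p_j\in C_{j-1}$ and $|\langle R_{p_j}\rangle_j|\ge3\beta$,
$$p_j\cdot u_j=1-\frac{\sum_{i<j}c_{ji}\langle R_{p_j}\rangle_i}{\langle R_{p_j}\rangle_j}\ge\frac23 .$$
Let $M_j=I/(3HB^2)+\sum_{i\le j}u_iu_i^\top$. From $\|p_j\|^2\le3HB^2$ and (4), we get $p_j^\top M_{j-1}p_j\le2$. By Cauchy–Schwarz, $u_j^\top M_{j-1}^{-1}u_j\ge2/9$. Thus $\det M_j\ge1.2\det M_{j-1}$.

Since $\|\gamma(\sigma)\|^2\le6H$, we have $\|u_j\|^2\le2\cdot6HT/\Gamma^2\le HT$. There are at most $T$ records, so the number of familiar ones is at most
$$\frac{(D+2)\ln(1+3H^2B^2T^2)}{\ln1.2}\le\frac{3D\cdot0.4L}{\ln1.2}<6.6DL .$$
The two counts sum to less than $9DL$. ∎

We now introduce the true gap $g(s,a)=V^\star(s)-Q^\star(s,a)\in[0,1]$. Define
$$Z=y+\sum_hg(s_h,a_h)-v^\star,\qquad G_\sigma=\sum_hg(s_h,\sigma(s_h)),\qquad S(\pi,\sigma)=\max_{0\le k\le H}\mathrm E^{\pi^{(k)}}G_\sigma .$$

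**Lemma 7.**

*(a) $|Z|\le3H$, and under every policy $\mathrm E^\pi Z=0$ and $\mathrm E^\pi Z^2\le6$.*

*(b) For every policy $\sigma$ there are a vector $w_\sigma$ with $\lambda\|w_\sigma\|^2\le1$ and a function $Y_\sigma$ of the episode such that*
$$|G_\sigma-w_\sigma\cdot x-Y_\sigma|\le2H^2\eta,\qquad|Y_\sigma|\le2H^2 .$$
*Under every policy $\pi$, we have $\mathrm E^\pi Y_\sigma=0$ and $\mathrm E^\pi Y_\sigma^2\le8H^3S(\pi,\sigma)$.*

*Proof.* (a) Write $g_h=g(s_h,a_h)$. Telescoping gives
$$\mathrm E^\pi\Big[\sum_{k\ge h}g_k\,\Big|\,s_h\Big]=V^\star(s_h)-V^\pi(s_h)\le1 .$$
The case $h=1$ shows that $\mathrm E^\pi Z=0$. As $g_h$ is determined by $s_h$,
$$\mathrm E^\pi\Big(\sum_hg_h\Big)^2\le2\sum_h\mathrm E^\pi\Big[g_h\sum_{k\ge h}g_k\Big]\le2 .$$
Hence $\mathrm E^\pi Z^2\le\mathrm E^\pi(y+\sum_hg_h)^2\le6$. Finally, $|Z|\le H+2\le 3H$.

(b) For a state $s$ of layer $k$, let $U(s,a)\in[0,H]$ be the expectation of $\sum_{h>k}g(s_h,\sigma(s_h))$ when we take $a$ at $s$ and then follow $\sigma_0$.

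Let $\mu(h,\sigma)$ be the policy that follows $\sigma_0$ before layer $h$, $\sigma$ at layer $h$, and $\pi^\star$ afterwards. The policies $\mu(h,\pi^\star)$ and $\mu(h,\sigma)$ differ only at layer $h$. Their values at a state $s_h$ of that layer differ by exactly $g(s_h,\sigma(s_h))$. Therefore
$$U(s,a)=\sum_{h>k}\big(Q^{\mu(h,\pi^\star)}(s,a)-Q^{\mu(h,\sigma)}(s,a)\big).$$
Put $w_k=\sum_{h>k}\big(\theta_k^{\mu(h,\pi^\star)}-\theta_k^{\mu(h,\sigma)}\big)$, so that $\|w_k\|\le2HB$. By (1),
$$\big|U(s,a)-U(s,a')-w_k\cdot(\phi(s,a)-\phi(s,a'))\big|\le2H\eta .$$
Now define
$$w_\sigma=(\mathrm E^{\sigma_0}G_\sigma,\ w_1,\dots,w_H),$$
$$Y_\sigma=G_\sigma-\mathrm E^{\sigma_0}G_\sigma-\sum_{k}\big(U(s_k,a_k)-U(s_k,\sigma_0(s_k))\big).$$
The approximation claim follows by summing over $k$. Moreover $\|w_\sigma\|^2\le H^2+4H^3B^2\le1/\lambda$ and $|Y_\sigma|\le H+H^2\le 2H^2$.

For the mean, note that $U=0$ on layer $H$, and that for $k<H$,
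$$\mathrm E^\pi U(s_k,a_k)=\mathrm E^\pi\big[g(s_{k+1},\sigma(s_{k+1}))+U(s_{k+1},\sigma_0(s_{k+1}))\big].$$
So the expectation of the sum in $Y_\sigma$ telescopes to
$$\mathrm E^\pi G_\sigma-\mathrm E\big[g(s_1,\sigma(s_1))+U(s_1,\sigma_0(s_1))\big]=\mathrm E^\pi G_\sigma-\mathrm E^{\sigma_0}G_\sigma .$$
Thus $\mathrm E^\pi Y_\sigma=0$.

For the variance, we have
$$\mathrm E^\pi U(s_k,a_k)\le\mathrm E^{\pi^{(k)}}G_\sigma,\qquad \mathrm E^\pi U(s_k,\sigma_0(s_k))\le\mathrm E^{\pi^{(k-1)}}G_\sigma .$$
So $Y_\sigma$ is a signed sum of $2H+2$ nonnegative terms, each of mean at most $S(\pi,\sigma)$. This gives $\mathrm E^\pi|Y_\sigma|\le4HS(\pi,\sigma)$, and multiplying by $2H^2$ bounds $\mathrm E^\pi Y_\sigma^2$. ∎

**Lemma 8.** *With probability at least $1-\delta$, the following hold for every completed batch, with policy $\pi$ and size $n$, for all $p,q,q'\in\mathcal P$ and all $h$:*

1. $|\langle Z\rangle|\le4\sqrt L$ *and* $\langle y-\mathrm E^\pi y\rangle\le\sqrt{2L}$.
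2. $|\langle Y_{\sigma_p}\rangle|\le3H^2\sqrt\Lambda$.
3. $|\langle Y_{\sigma_p}\rangle|\le4\sqrt{H^3\Lambda\,S(\pi,\sigma_p)}+2H^2\Lambda/\sqrt n$.
4. $|\langle R_p-\mathrm E^\pi R_p\rangle|\le6HB\sqrt\Lambda$.
5. *The average of $\kappa_h(q,q')$ is within $\sqrt{\Lambda/(2n)}$ of its expectation.*

*Proof.* The policy and size of a batch are fixed before it starts, so its episodes are conditionally i.i.d. For a centered variable bounded by $K$ with variance at most $V$, Bernstein's inequality bounds the normalized sum in absolute value by
$$\sqrt{2Vz}+\frac{2Kz}{3\sqrt n},$$
except with probability $2e^{-z}$. With Lemma 7, $z=L$ and $n\ge16H^2L$, this gives the bound on $\langle Z\rangle$. With $z=\Lambda$ it gives item 3.

The other claims follow from Hoeffding's inequality, using $|y|\le1$, $|Y_\sigma|\le2H^2$, $|R_p|\le4HB$ and $\kappa_h\in[0,1]$. Since $|\mathcal P|^2e^{-\Lambda}=e^{-L}$, the failure probability for one batch is at most $(9+2H)e^{-L}\le\delta/T$. There are at most $T$ batches. ∎

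From here on we work on the event of Lemma 8. In Algorithm 1 all batches have size at least $n_0$, so the deviation in item 5 is at most $\alpha/2$.

**Lemma 9.** *Every completed duel produces a record.*

*Proof.* By item 5, $\mathrm E^\rho\kappa_h(q,q')\ge\alpha/2$. Let $\pi$ and $\pi'$ be the duel policies that end with $\sigma_q$ and $\sigma_{q'}$ respectively. They agree before layer $h$. From layer $h$ on, $g_q$ vanishes along $\pi$ and $g_{q'}$ vanishes along $\pi'$. Hence
$$
\begin{aligned}
\mathrm E^\pi[R_{q'}-R_q]-\mathrm E^{\pi'}[R_{q'}-R_q]
&=\mathrm E^\pi\sum_{k\ge h}g_{q'}(s_k,a_k)+\mathrm E^{\pi'}\sum_{k\ge h}g_q(s_k,a_k)\\
&\ge\mathrm E^\rho\kappa_h(q,q')\ \ge\ \alpha/2 .
\end{aligned}
$$
One of the four expected residuals thus has absolute value at least $\alpha/8$. By item 4, the corresponding normalized sum has absolute value at least
$$\sqrt{n_0}\,\alpha/8-6HB\sqrt\Lambda\ \ge\ 2B\Gamma_0-B\Gamma_0\ \ge\ \Gamma_0 .\qquad∎$$

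Let $p^\star\in\mathcal P$ be obtained by rounding each $\theta_h^{\pi^\star}$ to the net and rounding $v^\star$ up to the grid.

**Lemma 10.** *In both versions of the algorithm, $p^\star\in C_j$ for every $j$.*

*Proof.* The hypothesis $p^\star$ predicts every difference $Q^\star(s,a)-Q^\star(s,a')$ within $2\eta$. This has three consequences:
$$g(s,\sigma_{p^\star}(s))\le2\eta,\qquad g\le\min\{1,g_{p^\star}\}+2\eta,\qquad|p^\star\cdot\gamma(\sigma)-(Z-G_\sigma)|\le3H\eta, \tag{5}$$
the last for every policy $\sigma$. By (2), a function bounded by $5H^2\eta$ has normalized sum at most $1/\sqrt N$ in absolute value on any completed batch.

*The residual constraint.* By (5), $|R_{p^\star}-Z|\le5H\eta$. So $|\langle R_{p^\star}\rangle_i|\le4\sqrt L+1\le5\sqrt L$. By Lemma 6, the squares sum to at most $25NL=\beta^2$.

*The cut constraint.* We use induction on $j$. Assume $p^\star\in C_{j-1}$, so that $p^\star$ also lies in all earlier confidence sets. Fix a familiar record $m\le j$ and write $\sigma=\sigma_{p_m}$. Define
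$$z_i=\langle Z\rangle_i,\qquad b^m_i=z_i-p^\star\cdot\langle\gamma(\sigma)\rangle_i .$$
By (3) and the linearity of $I_m$,
$$p^\star\cdot u_m=\frac{I_m(z)-I_m(b^m)}{\langle R_{p_m}\rangle_m}. \tag{6}$$
The sequence $z$ does not depend on $m$. Lemma 5 with $w=0$ gives
$$\sum_{m\le j,\ m\text{ familiar}}I_m(z)^2\le32NL. \tag{7}$$
For $b^m$, (5) and Lemma 7(b) give
$$|b_i^m-w_\sigma\cdot x_i|\le|\langle Y_\sigma\rangle_i|+1/\sqrt N. \tag{8}$$
By item 2 of Lemma 8, the right side is at most $4H^2\sqrt\Lambda$. Lemma 5 with $w=w_\sigma$, applied to the first $m$ records, then yields
$$I_m(b^m)^2\le2(16NH^4\Lambda+1)\le34NH^4\Lambda. \tag{9}$$

A better bound holds if record $m$ came from a trial of Algorithm 1. In that phase $\pi_1,\dots,\pi_m$ had all been tested, both $p_m$ and $p^\star$ were in $C_{m-1}$, and no duel was triggered. By item 5, for all $i\le m$ and all $k,h$,
$$\mathrm E^{\pi_i^{(k)}}\kappa_h(p_m,p^\star)\le3\alpha/2 .$$
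A record exists only if $T\ge n_0$, so $2\eta\le2/\sqrt{n_0}\le\alpha/2$. The middle inequality of (5) now gives $S(\pi_i,\sigma)\le2H\alpha$. By item 3,
$$|\langle Y_\sigma\rangle_i|\le4\sqrt{2H^4\Lambda\alpha}+\frac{2H^2\Lambda}{\sqrt{n_0}}\le\frac2{\sqrt N}.$$
Substituting this in (8) and applying Lemma 5 again,
$$I_m(b^m)^2\le2(9+1)=20. \tag{10}$$

Every denominator in (6) is at least $\Gamma$ in absolute value. For records not covered by (10), namely duels and all records of the plain variant, it is at least $\Gamma_0$. Combining (6), (7), (9) and (10),
$$\sum_{m\le j}(p^\star\cdot u_m)^2\le\frac{64NL+40N}{\Gamma^2}+\frac{68N^2H^4\Lambda}{\Gamma_0^2}\le\frac{104+68}{225}<1 .\qquad∎$$

### A.2 Proofs of Theorem 1 and Corollary 2

By Lemmas 9 and 10, the algorithm never falls back to arbitrary play. Consider a trial with hypothesis $p$. Since $p^\star$ is in the confidence set, step 1 gives $v\ge v^\star$. Along episodes of $\sigma_p$ we have $R_p=y-v$.

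Say that a completed trial batch *passes* if $|\langle R_p\rangle|<\Gamma$. If a batch of size $n$ passes, item 1 of Lemma 8 gives
$$J^\star-J(\sigma_p)\le v-\mathrm E^{\sigma_p}y\le\frac{\Gamma+\sqrt{2L}}{\sqrt n}\le\frac{2\Gamma}{\sqrt n}. \tag{11}$$

Let $T_j$ be the number of episodes in the trial of phase $j$, including any unfinished batch. If no batch of this trial passes, then $T_j\le n_0$. Otherwise its last passing batch has size $n\ge T_j/4$, and by (11) the trial has regret at most $4\Gamma\sqrt{T_j}$.

Each phase tests at most two new policies, using at most $2(H+1)n_0$ episodes. A duel, or a trial with no passing batch, uses at most $2n_0$ more. There are at most $N$ phases, so by Cauchy–Schwarz,
$$\mathrm{Reg}_T\le4\Gamma\sum_j\sqrt{T_j}+N(2H+4)n_0\le4\Gamma\sqrt{NT}+6HNn_0 .$$
Both $N$ and $\Lambda$ are $\tilde O(dH)$. Hence $\Gamma\sqrt N=\tilde O(dH)$ and $n_0=\tilde O(B^2d^7H^{19})$, which gives the stated order.

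For the plain variant, the same argument with $\Gamma_0$ in place of $\Gamma$ gives
$$\mathrm{Reg}_T\le4\Gamma_0\sqrt{NT}+N\lceil16H^2L\rceil=\tilde O(d^2H^4\sqrt T).$$
This proves Theorem 1.

For Corollary 2, take $T\ge12HNn_0+32N\Gamma^2/\varepsilon^2$. The right side depends on $T$ only through logarithms, so such a $T$ of the stated order exists. Output the policy of the largest passing batch.

At least $T/2$ episodes belong to trials, so some trial has $T_j\ge T/(2N)>n_0$. That trial contains a passing batch of size at least $T/(8N)$. By (11), the output is $\varepsilon$-optimal. The plain variant is handled in the same way, with $\Gamma_0$ and its own $n_0$. ∎

### A.3 Proof of Theorem 3

Take one state per layer, actions $a\in\{\pm1\}^d$, and $\phi(s,a)=a/\sqrt d$. Let $\Delta=1/(6\sqrt T)$. Since $T\ge2D^2$, we have $D\Delta\le1/8$.

For $\omega=(\omega_1,\dots,\omega_H)\in\{\pm1\}^D$, let the reward at layer $h$ be $1/(2H)+\Delta\,\omega_h\cdot a$. It lies in $[0,1/H]$. Condition (1) holds exactly with $\theta_h^\pi=\Delta\sqrt d\,\omega_h$, whose norm is at most $1$. The feedback is Bernoulli with mean $J(\pi)\in[3/8,5/8]$.

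Flipping one coordinate of $\omega$ changes this mean by $2\Delta$. The relative entropy per episode is thus at most $4\Delta^2/(15/64)\le18\Delta^2$. By the chain rule and Pinsker's inequality, the two laws of the whole interaction are within total variation $3\Delta\sqrt T=1/2$.

Draw $\omega$ uniformly. In every episode, each of the $D$ action coordinates then disagrees with $\omega$ with probability at least $1/4$. Each disagreement costs $2\Delta$. The expected regret is at least $\Delta DT/2=D\sqrt T/12$, so some $\omega$ attains this bound. ∎

### A.4 Proof of Theorem 4

We use the doubling reduction of [20]. Split the rounds into epochs of lengths $1,2,4,\dots$, truncating the last. In each epoch, a fresh copy of CONTEST chooses $\pi_t$, with the epoch length as its horizon and $\delta=1/T$. The opponent $\pi'_t$ is drawn independently and uniformly from the policies that CONTEST played in the previous epoch, counted with multiplicity. In the first epoch it is arbitrary.

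Conditionally on earlier epochs, the bit has mean $J(\pi_t)-J_0$, where $J_0$ is the average value of the opponent. This is the setting of Section 2, so Theorem 1 applies in each epoch. The opponent's expected regret in an epoch is at most twice the expected regret of CONTEST in the preceding epoch. Summing over the $O(\log T)$ epochs gives the upper bound.

For the lower bound, use the instances of A.3. The probability of $y=+1$ lies in $[3/8,5/8]$, and flipping one coordinate of $\omega$ changes it by at most $2\Delta$. The argument of A.3 therefore applies to each of the sequences $(\pi_t)$ and $(\pi_t')$, and hence to their average. ∎
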